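# Global Gauss-Newton reinforcement learning along a single trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss-Newton matrix of a deterministic policy was introduced as a cheap substitute for the policy Hessian, and its guarantees for nonlinear plants are local. We show that it carries global information that the Hessian lacks. Consider an input-affine plant with quadratic input cost and an affine class of controllers with $n$ parameters that contains an unsaturated optimal policy. The loss of every controller is then exactly half its squared distance to the optimum, measured with its own Gauss-Newton matrix. Hence $(1/2+o(1))n^2$ evaluations locate the global optimum, and this count is sharp. Methods that see only the return, its gradient and its Hessian can need exponentially many evaluations, even at exponentially high precision.

Our main theorem turns this identity into an adaptive controller for an unknown nonlinear stochastic plant. Along one uninterrupted trajectory of length $T$, it has regret $\tilde O(n^2\sqrt T)$ against the globally optimal policy and changes its parameters $O(n^2\log(nT))$ times. It needs no model class, critic, simulator, reset, coverage condition or good initial parameter.

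## 1 Introduction

Reinforcement learning (RL) can tune a model predictive controller (MPC) for closed-loop performance even if the prediction model is wrong (Gros and Zanon, 2020). The scarce resource is operation of the plant. One would like to reach the best controller with few parameter changes and to lose little reward on the way.

Brandner, Gros and Lucia (2025) approach this goal with a Gauss-Newton matrix that needs only first-order policy sensitivities. Their work builds on Furmston et al. (2016) and Kordabad et al. (2022). They assume that the policy class contains the optimal policy and obtain a superlinear rate, provided that the iterates converge to the optimum. That proviso is essential. In Section 4, the same iteration converges quadratically to a suboptimal controller. We therefore ask whether a class that contains the optimal policy is enough to *find* that policy on a running plant.

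Existing global results use more structure:

- Policy gradient methods converge globally for linear and nearly linear regulators (Fazel et al., 2018; Han et al., 2023).
- Bhandari and Russo (2024) use an exploratory initial distribution, together with closure under policy improvement or separate parameters for each stage.
- General exploration results use a class of models or value functions (Jiang et al., 2017; Kakade et al., 2020; Du et al., 2021; He et al., 2024).

For general decision processes, a correct policy class alone does not permit efficient learning (Du et al., 2020; Krishnamurthy et al., 2025).

We use the Gauss-Newton matrix to measure distances. Each controller that is tried places the unknown optimum on a known quadric, and the quadrics are intersected as in trilateration. There are three contributions.

1) We find the global optimum in $O(n^2)$ evaluations of the return and the Gauss-Newton matrix (Theorems 1–3).
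2) We prove square-root regret along a single trajectory, and logarithmic regret for deterministic plants (Theorem 4). The result tolerates errors in the policy class and in the curvature. It extends to control-affine diffusions and to MPC schemes that depend analytically on their parameters.
3) We prove an exponential separation between Gauss-Newton information and Hessian information. We also show that the evaluation count is sharp, and that the curvature tolerance is sharp up to a logarithm (Theorems 5 and 6).

The closest earlier result is that of Du et al. (2021), who learn from episodes when both optimal value functions are linear in known features. Here neither function has to be representable, and no episodes are needed.

Several tools are borrowed. The identity combines completion of squares with the performance difference lemma (Kakade and Langford, 2002). Modeling only the loss of an action goes back to Murphy (2003). Optimistic elimination follows Jiang et al. (2017), and tensor lifting appears in Weisz et al. (2021). The switching test is related to unfalsified control (Safonov and Tsao, 1997) and to Maillard et al. (2013). Errors proportional to the optimality gap were studied for bandits by Liu et al. (2023).

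Section 2 fixes the setting, and Section 3 presents the method and its guarantees. Section 4 gives an analytical example, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Markov decision processes

We consider a Markov decision process (MDP) with a Borel state space $\mathcal S$, a compact convex action set $\mathcal A\subset\mathbb R^{n_a}$, an unknown transition kernel $\rho$ and a reward $R(s,a)\in[0,1]$. All maps are Borel measurable. We suppose that the average-reward Bellman equation

$$
J^\star+h(s)=\max_{a\in\mathcal A}Q^\star(s,a),\qquad Q^\star(s,a)=R(s,a)+\mathbb E[h(s^+)\mid s,a] \tag{1}
$$

has a bounded solution $h$, with maximizer $\pi^\star$. The *gap* of an action is

$$
G(s,a)=J^\star+h(s)-Q^\star(s,a)\ge0 .
$$

The regret of a trajectory is $\operatorname{Reg}(T)=\sum_{t=1}^T\big(J^\star-R(s_t,a_t)\big)$.

Discounted problems are a special case. For a discount factor $\gamma<1$, let the plant restart from its initial distribution with probability $1-\gamma$ at each step. Then $h$ is the optimal discounted value function, and $J^\star$ is $1-\gamma$ times the optimal discounted return.

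### 2.2 Iterative policy optimization

Let $\pi_\theta:\mathcal S\to\mathcal A$ be policies indexed by a compact set $\Theta\subset\mathbb R^n$, which need not be convex. We are given sensitivity matrices $\Phi_\theta(s)\in\mathbb R^{n_a\times n}$, typically $\nabla_\theta\pi_\theta(s)$, and input weights $H(s)\succeq0$. Write $\|u\|_H^2=u^\top Hu$ and

$$
N_\theta(s)=\Phi_\theta(s)^\top H(s)\Phi_\theta(s).
$$

If the closed loop has an invariant distribution $\mu_\theta$, its return and Gauss-Newton matrix are

$$
J(\theta)=\mathbb E_{\mu_\theta}[R(s,\pi_\theta(s))],\qquad M(\theta)=\mathbb E_{\mu_\theta}[N_\theta(s)].
$$

The Gauss-Newton iteration is

$$
\theta_{k+1}=\theta_k+M(\theta_k)^{-1}\nabla J(\theta_k). \tag{2}
$$

The single-trajectory results do not require invariant distributions.

We assume a known number $B\ge1$ such that

$$
\sup h-\inf h\le B,\qquad \tfrac12\|\theta'-\theta\|^2_{N_\theta(s)}\le B\quad\text{for all }s,\theta,\theta'. \tag{3}
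$$

Throughout,

$$
d=\frac{(n+1)(n+2)}2,\qquad \beta=\frac1{6\sqrt d}.
$$

### 2.3 Parameterized controllers

**Assumption 1.** There are $\theta^\star\in\Theta$ and a known $\xi\ge0$ such that, for all $s$ and $\theta$,

$$
\|\pi^\star(s)-\pi_\theta(s)-\Phi_\theta(s)(\theta^\star-\theta)\|_{H(s)}\le\xi .
$$

An affine class $\pi_\theta(s)=\pi_0(s)+\Phi(s)\theta$ satisfies this with $\xi=0$ as soon as it contains $\pi^\star$. Examples are corrections to a fixed nonlinear MPC and blends of several MPC laws. Unconstrained linear MPC with tunable model and weights is another example, with $\Theta$ the set of attainable gains. No regularity in the state is required. Corollary 2 treats nonlinear parameterizations.

**Assumption 2.** There is $\eta\ge0$ such that, for all $s$, $\theta$ and $a=\pi_\theta(s)$,

$$
\Big|G(s,a)-\tfrac12\|a-\pi^\star(s)\|^2_{H(s)}\Big|\le\tfrac\eta2\|a-\pi^\star(s)\|^2_{H(s)} .
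$$

## 3 Global Gauss-Newton policy optimization

### 3.1 The Gauss-Newton matrix as a distance

Call an MDP *input-affine* if $\rho(\cdot\mid s,a)$ is affine in $a$ and

$$
R(s,a)=R_0(s)+R_1(s)^\top a-\tfrac12a^\top H(s)a. \tag{4}
$$

The dependence on the state is arbitrary. Corollary 1 treats the continuous-time counterpart.

**Lemma 1.** An input-affine MDP satisfies Assumption 2 with $\eta=0$ if, for all $s$ and $\theta$,

$$
\nabla_aQ^\star(s,\pi^\star(s))^\top\big(\pi_\theta(s)-\pi^\star(s)\big)=0 . \tag{5}
$$

*Proof.* The expectation in (1) is affine in $a$, so $Q^\star(s,\cdot)$ is quadratic with Hessian $-H(s)$. Expand it around $\pi^\star(s)$. The linear term vanishes by (5). ∎

Condition (5) follows from the stationarity property in Lemma 1 of Brandner et al. (2025), and it holds when the optimal actions are interior. In a discounted input-affine MDP, the action-value function of every policy has Hessian $-H(s)$. With $\Phi_\theta=\nabla_\theta\pi_\theta$, our $M$ is therefore exactly $-(1-\gamma)$ times their matrix $M_2$.

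A positive $\eta$ accommodates plants $s^+=f(s)+g(s)a+w$ with reward (4). If $h$ has bounded continuous second derivatives, then

$$
\nabla_a^2Q^\star=-H+g^\top\mathbb E[\nabla^2h(s^+)]\,g .
$$

By Taylor's theorem, Assumption 2 follows from (5) whenever the last term lies between $-\eta H$ and $\eta H$.

**Theorem 1.** Let Assumptions 1 and 2 hold with $\xi=\eta=0$. Then, for every $\theta\in\Theta$,

$$
J^\star-J(\theta)=\tfrac12\|\theta^\star-\theta\|^2_{M(\theta)} . \tag{6}
$$

*Proof.* The assumptions give $G(s,\pi_\theta(s))=\frac12\|\theta^\star-\theta\|^2_{N_\theta(s)}$. Integrate against $\mu_\theta$. By invariance, the two terms of $G$ that contain $h$ cancel. ∎

The matrix $M(\theta)$ can vary strongly with $\theta$, so (6) does not make $J$ concave. It does show that each evaluation gives an exact equation for the unknown pair $(\theta^\star,J^\star)$. We also need an inexact pointwise version.

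**Lemma 2.** Let Assumptions 1 and 2 hold with $\eta\le\beta/5$, and set $\zeta=5\xi^2/\beta$. Then

$$
\Big|G(s,\pi_\theta(s))-\tfrac12\|\theta^\star-\theta\|^2_{N_\theta(s)}\Big|\le\tfrac\beta2\,G(s,\pi_\theta(s))+\zeta . \tag{7}
$$

*Proof.* Put $x=\|\pi_\theta(s)-\pi^\star(s)\|_{H(s)}$, $y=\|\theta^\star-\theta\|_{N_\theta(s)}$ and $\tau=\beta/5$. Assumption 1 gives $|x-y|\le\xi$. Hence

$$
\tfrac12|x^2-y^2|\le x\xi+\tfrac12\xi^2\le\tfrac\tau2x^2+\xi^2/\tau .
$$

Assumption 2 now gives $|G-y^2/2|\le\tau x^2+\zeta$ and $x^2\le2G/(1-\tau)$. Finally, $2\tau/(1-\tau)\le\beta/2$. ∎

### 3.2 Policy optimization by trilateration

The method keeps a compact set of candidates for $(\theta^\star,J^\star)$, starting from $\mathcal C_1=\Theta\times[0,1]$. Iteration $k$ has three steps.

1. Choose $(\theta_k,v_k)\in\mathcal C_k$ with the largest $v_k$, using any measurable rule for ties. In particular, $\theta_1$ is arbitrary.
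2. Run $\pi_{\theta_k}$ and obtain estimates $\hat J_k$ and $\hat M_k\succeq0$. Define
$$
g_k=v_k-\hat J_k,\qquad E_k(\theta,v)=v-\hat J_k-\tfrac12\|\theta-\theta_k\|^2_{\hat M_k}. \tag{8}
$$
3. Set
$$
\mathcal C_{k+1}=\{(\theta,v)\in\mathcal C_k:\ |E_k(\theta,v)|\le\beta g_k\}. \tag{9}
$$

No matrix is inverted. Up to ties, the method is invariant under invertible affine changes of the parameters.

The analysis rests on two facts. First, $E_k(\theta_k,v_k)=g_k$, so a candidate that earns less than it promises violates its own equation. Second, each $E_j$ is affine in the $d$ coordinates $\big(v,\theta,(\theta_i\theta_l)_{i\le l}\big)$, where $i,l$ index the components of $\theta$. Consequently the matrix

$$
D_{jk}=E_j(\theta_k,v_k)-E_j(\theta^\star,J^\star) \tag{10}
$$

has rank at most $d$.

**Theorem 2.** Let (6) hold and let the evaluations be exact. Replace the inequality in (9) by $E_k(\theta,v)=0$, and stop when $g_k=0$. The method stops after at most $d+1$ evaluations, with $J(\theta_k)=J^\star$.

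*Proof.* By (6), the pair $(\theta^\star,J^\star)$ is never removed. Thus $v_k\ge J^\star\ge J(\theta_k)$, and $g_k=0$ implies optimality.

Suppose that $g_1,\dots,g_K>0$. Then $D_{jk}=0$ for $j<k$ and $D_{kk}=g_k$. The $K\times K$ matrix $D$ is triangular and nonsingular, so $K\le d$. ∎

The next lemma is a stable form of this rank argument. Its proof uses a maximum-volume basis, as in Awerbuch and Kleinberg (2008), and a determinant update of the kind used by Khachiyan (1996).

**Lemma 3.** Let $A\in\mathbb R^{K\times K}$, $K\ge1$, have rank at most $d$ and entries bounded by $L$ in absolute value. Put $\alpha=(7d)^{-1/2}$. If $|A_{kk}|\ge1$ for all $k$ and $|A_{jk}|\le\alpha$ for $j<k$, then

$$
K\le2d\ln(dL/\alpha).
$$

*Proof.* Among the columns of $A$, choose a basis of the column space with maximum volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. After padding with zeros, we can write $A_{jk}=x_j^\top y_k$ with $x_j,y_k\in\mathbb R^d$, $\|x_j\|^2\le dL^2$ and $\|y_k\|^2\le d$. Define

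$$
W_1=\frac{\alpha^2}{d}I,\qquad W_{k+1}=\frac{dW_k+x_kx_k^\top}{d+1}.
$$

Each $W_k$ is a convex combination of $W_1$ and the matrices $x_jx_j^\top$ with $j<k$. Therefore $y_k^\top W_ky_k\le\alpha^2$ and $W_{K+1}\preceq dL^2I$.

Since $|x_k^\top y_k|\ge1$, the Cauchy–Schwarz inequality gives $x_k^\top W_k^{-1}x_k\ge7d$. It follows that

$$
\frac{\det W_{k+1}}{\det W_k}=\Big(\frac d{d+1}\Big)^d\Big(1+\frac{x_k^\top W_k^{-1}x_k}{d}\Big)\ge\frac8e>e .
$$

Multiplying over $k$ gives $e^K\le(d^2L^2/\alpha^2)^d$. ∎

**Lemma 4.** Suppose that $K\ge1$ iterations of (9) retain $(\theta^\star,J^\star)$. Suppose also that $g_k\ge\varepsilon>0$ and $\frac12\|\theta-\theta_k\|^2_{\hat M_k}\le B$ for all $k\le K$ and $\theta\in\Theta$. Then

$$
K\le2d\ln(6d^{3/2}B/\varepsilon).
$$

*Proof.* Set $A_{jk}=D_{jk}/((1-\beta)g_j)$. Because $|E_k(\theta^\star,J^\star)|\le\beta g_k$, we have $A_{kk}\ge1$.

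For $j<k$, both points in (10) belong to $\mathcal C_{j+1}$. Since $d\ge3$, we have $\beta<1/10$, and so

$$
|A_{jk}|\le\frac{2\beta}{1-\beta}\le\frac1{\sqrt{7d}} .
$$

All entries satisfy $|D_{jk}|\le1+B\le2B$. Apply Lemma 3 with $L=2B/((1-\beta)\varepsilon)$, and use $2\sqrt7/(1-\beta)\le6$. ∎

**Theorem 3.** Let $0<\varepsilon\le1$. Suppose that every evaluation satisfies the bound on $\hat M_k$ in Lemma 4, and that

$$
\Big|J^\star-\hat J_k-\tfrac12\|\theta^\star-\theta_k\|^2_{\hat M_k}\Big|\le\beta\max\{J^\star-\hat J_k,\ \varepsilon\}. \tag{11}
$$

Stop when $g_k\le\varepsilon$. The method stops after at most $1+2d\ln(6d^{3/2}B/\varepsilon)$ evaluations, with $\hat J_k\ge J^\star-\varepsilon$.

*Proof.* If $(\theta^\star,J^\star)\in\mathcal C_k$, then $g_k\ge J^\star-\hat J_k$. If the method does not stop, then also $g_k>\varepsilon$, and (11) shows that the pair is retained. By induction it is never removed. Lemma 4 bounds the number of iterations, and at termination $J^\star-\hat J_k\le g_k\le\varepsilon$. ∎

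### 3.3 Learning along a single trajectory

On a running plant, $J(\theta)$ and $M(\theta)$ may be impossible to estimate, because a suboptimal closed loop can mix arbitrarily slowly. We do not need to estimate them. The identity (6) holds approximately for the averages over any stretch of the trajectory.

Fix a horizon $T$ and $\delta\in(0,1)$. With $\zeta$ from Lemma 2, set

$$
\sigma=B\sqrt{\tfrac12\ln(2T^2/\delta)},\qquad b(m)=B+\sigma\sqrt m,\qquad u(m)=b(m)+\zeta m .
$$

Step 2 is carried out as follows. From the current state, apply $\pi_{\theta_k}$ and accumulate the shortfall

$$
S=\sum_t\big(v_k-R(s_t,a_t)\big).
$$

End the phase after the first number of steps $m$ for which

$$
S\ge3u(m)/\beta . \tag{12}
$$

Let $\hat J_k$ and $\hat M_k$ be the averages of $R(s_t,a_t)$ and $N_{\theta_k}(s_t)$ over this phase. Then $g_k=S/m$. If the candidate set ever becomes empty, keep the current controller.

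**Theorem 4.** Let Assumptions 1 and 2 hold with $\eta\le1/(30\sqrt d)$. For every initial state and initial parameter, the following holds with probability at least $1-\delta$. The method uses at most $\bar K=1+2d\ln(dT)$ controllers, and

$$
\operatorname{Reg}(T)\le19B\sqrt d\,\bar K+18\sigma\sqrt{d\bar KT}+540\,d\,\xi^2T . \tag{13}
$$

For a deterministic plant, one may take $\sigma=0$, and the conclusion holds surely.

*Proof.* Write $R_t$ and $G_t$ for the reward and the gap at time $t$.

*Step 1: a bound on every interval.* By (1),

$$
J^\star-R_t-G_t=h(s_{t+1})-h(s_t)-Z_t,\qquad Z_t=h(s_{t+1})-\mathbb E[h(s_{t+1})\mid s_t,a_t].
$$

The $Z_t$ are martingale differences whose conditional ranges have length at most $B$. By the Azuma–Hoeffding inequality, their sum over a fixed interval of length $m$ exceeds $\sigma\sqrt m$ in absolute value with probability at most $\delta/T^2$. There are at most $T^2$ intervals. Thus, with probability at least $1-\delta$,

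$$
\Big|\sum_{t\in I}(J^\star-R_t-G_t)\Big|\le b(|I|)\quad\text{for all intervals }I\subseteq\{1,\dots,T\}. \tag{14}
$$

For a deterministic plant, $Z_t=0$ and (14) holds with $\sigma=0$. The rest of the proof is pathwise on the event (14).

*Step 2: the optimum is never removed.* Suppose that $(\theta^\star,J^\star)\in\mathcal C_k$, so that $v_k\ge J^\star$. Let phase $k$ end with length $m$ and shortfall $S$. By (14), its gaps sum to at most $S+b(m)$. Summing (7) over the phase and using (14) again gives

$$
m\,|E_k(\theta^\star,J^\star)|\le b(m)+\tfrac\beta2\big(S+b(m)\big)+\zeta m\le\tfrac32u(m)+\tfrac\beta2S .
$$

By (12), the right-hand side is at most $\beta S=m\beta g_k$. Hence $(\theta^\star,J^\star)\in\mathcal C_{k+1}$.

*Step 3: there are few phases.* Every completed phase has $g_k\ge18\sqrt d\,B/T$ by (12). The required bound on $\hat M_k$ follows from (3). Lemma 4 therefore allows at most $2d\ln(dT)$ completed phases. At most one further phase is unfinished at time $T$.

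*Step 4: the regret.* Let $m_k$ and $S_k$ be the length and shortfall of phase $k$. One step increases the shortfall by at most one. Hence every phase, finished or not, satisfies $S_k\le18\sqrt d\,u(m_k)+1$. Since $v_k\ge J^\star$,

$$
\operatorname{Reg}(T)\le\sum_kS_k\le\bar K(18\sqrt d\,B+1)+18\sqrt d\,\sigma\sum_k\sqrt{m_k}+18\sqrt d\,\zeta T .
$$

Now use $\sum_k\sqrt{m_k}\le\sqrt{\bar KT}$ and $\zeta=30\sqrt d\,\xi^2$. ∎

For $\xi=0$, the regret is

$$
O\big(Bn^3\log(nT)+Bn^2\sqrt T\log(nT/\delta)\big),
$$

and only the first term remains for deterministic plants. The dynamics enter the bound only through $B$. Neither the state dimension nor the condition number of $M$ appears. For comparison, Shamir (2013) shows that regret of order $\sqrt T$ is unavoidable already for static quadratic objectives with noisy observations.

### 3.4 Continuous time and nonlinear MPC parameterizations

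Consider the control-affine diffusion

$$
\mathrm ds=(f(s)+g(s)a)\,\mathrm dt+\Sigma(s)\,\mathrm dw,
$$

with unknown $f,g,\Sigma$ and a reward rate (4) in $[0,1]$. The noise may be degenerate. We suppose that the closed loops have non-exploding solutions.

**Corollary 1.** Suppose that the equation

$$
J^\star=\max_{a\in\mathcal A}\Big\{R+\nabla h^\top(f+ga)+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2h)\Big\}
$$

has a $C^2$ solution with an interior maximizer $\pi^\star$. Let (3) hold, and let Assumption 1 hold with $\xi=0$. Treat unit time intervals as steps, and integrate $R$ and $N_\theta$ over them. Then Theorem 4 holds with $3\sigma$ in place of $\sigma$. If $\Sigma=0$, it holds with $\sigma=0$.

*Proof.* As in Lemma 1, the expression in braces equals $J^\star-G$, where $G=\frac12\|a-\pi^\star(s)\|_H^2$. For $a=\pi_\theta(s)$, this gap equals $\frac12\|\theta^\star-\theta\|^2_{N_\theta(s)}\in[0,B]$. By Itô's formula,

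$$
h(s_t)+\int_0^t(R+G-J^\star)\,\mathrm d\tau
$$

is a local martingale. It is bounded on bounded time intervals, so it is a martingale. Its unit increments have conditional range at most $2B+1\le3B$, and they vanish if $\Sigma=0$. This proves (14) with the stated constants. Steps 2–4 are unchanged. ∎

Next, let $\pi^\omega$ be an MPC law with tuning parameters $\omega\in[-1,1]^p$. These may enter its model, cost and constraints nonlinearly.

**Corollary 2.** Suppose that this family contains $\pi^\star$ and satisfies Assumption 2 with $\eta=0$. Suppose also that the maps $\omega\mapsto H(s)^{1/2}\pi^\omega(s)$ extend holomorphically to a common complex neighborhood of $[-1,1]^p$, with a common bound $C$. Then, for $T\ge2$, the method can be run using only members of the family so that, with probability at least $1-\delta$,

$$
\operatorname{Reg}(T)=O\big(B\sqrt T\log^{2p+1}(T/\delta)\big)
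$$

and the number of parameter changes is $O(\log^{2p+1}T)$. The constants depend only on $p$, $C$ and the neighborhood.

*Proof.* The neighborhood contains a product of closed Bernstein ellipses with some parameter $r>1$. Apply the Chebyshev coefficient bound (Trefethen, 2013, Theorem 8.1) in each variable. It shows that the coefficient of $\pi^\omega(s)$ with multi-index $\nu$ has $H(s)$-norm at most $2^pCr^{-|\nu|_1}$. Truncation at degree $\ell$ in each variable therefore has uniform error $O(r^{-\ell})$.

Take $\ell=\lceil\ln T/\ln r\rceil$. Let $\theta(\omega)$ list the $n=(\ell+1)^p$ retained Chebyshev products, and let $\Phi(s)$ collect their coefficients. The map $\theta(\cdot)$ is injective, so we can take $\Theta$ to be its image and set $\pi_{\theta(\omega)}=\pi^\omega$.

Assumption 1 holds with $\xi=O(1/T)$. Condition (3) holds after enlarging $B$ by a constant factor. Apply Theorem 4 with $d=O(\log^{2p}T)$. ∎

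The analyticity condition holds for strictly feasible convex MPC with logarithmic barriers, provided that the data are real-analytic, the Hessian is positive definite and the state set is compact. This follows from the implicit function theorem and compactness.

Finally, the quadratic gap can be replaced by any linear model of the gap, with no condition on the transition kernel beyond (1).

**Corollary 3.** Let $c_\theta(s,a)=\psi(s,a)^\top w(\theta)\in[0,B]$ be known functions, where $w:\Theta\to\mathbb R^{d-1}$ is continuous and $d\ge3$ is now arbitrary. Suppose that $c_\theta(s,\pi_\theta(s))=0$ for all $s,\theta$, and that $G=c_{\theta^\star}$ for some $\theta^\star\in\Theta$. Replace the quadratic term in (8) by the phase average of $c_\theta(s_t,a_t)$. Then the conclusion of Theorem 4 holds with this $d$ and with $\xi=0$.

*Proof.* The function $E_k$ is affine in $(v,w(\theta))\in\mathbb R^d$ and satisfies $E_k(\theta_k,v_k)=g_k$. The subtracted term lies in $[0,B]$, and the analogue of (7) has zero error. Lemma 4 and Theorem 4 use no other property of the quadratic term. ∎

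This covers an unknown curvature that lies in the span of finitely many known matrix functions. It also contains the linear $Q^\star/V^\star$ model of Du et al. (2021), since the difference of two linear functions is linear.

## 4 Analytical case study

Take four states, $\mathcal A=\Theta=[0,1]$, $\pi_\theta\equiv\theta$ and $\gamma=1/2$. The plant starts in state 1. From state $i\in\{1,2\}$, it moves to $i+1$ with probability $1-a$ and to state 4 otherwise. States 3 and 4 are absorbing. Let

$$
R(s,a)=\tfrac12-\tfrac12H(s)\big(a-\tfrac16\big)^2,
$$

with $H(3)=1$ and $H(s)=1/49$ elsewhere. The MDP is input-affine, and $\theta^\star=1/6$ is an interior optimum at every state.

The normalized discounted weight of state 3 is $(1-\theta)^2/4$. Therefore

$$
M(\theta)=\frac{1+12(1-\theta)^2}{49},\qquad J(\theta)=\tfrac12-\tfrac12M(\theta)\big(\theta-\tfrac16\big)^2 .
$$

Iteration (2) becomes $\theta_{k+1}=F(\theta_k)$ with

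$$
F(\theta)=\frac16+\frac{12(\theta-\frac16)^2(1-\theta)}{1+12(1-\theta)^2}.
$$

Direct substitution gives $F(5/6)=5/6$ and $F'(5/6)=0$. Thus Gauss-Newton converges quadratically to the suboptimal point $5/6$ from all nearby starts. At this point even $J''=-M$ holds. Neither the observed rate nor agreement with the exact Hessian reveals the failure.

Now start the method of Theorem 2 at $\theta_1=5/6$. The first equation is

$$
49\big(v-\tfrac12\big)=\tfrac23\big(\theta-\tfrac16\big)\big(\theta-\tfrac32\big).
$$

Its highest point over $\Theta$ is at $\theta_2=0$. Evaluating there gives

$$
49\big(v-\tfrac12\big)=\tfrac{13}2\big(\theta-\tfrac16\big)\big(\theta+\tfrac16\big).
$$

The two parabolas meet at $\theta=1/6$ and at $\theta=-5/14\notin\Theta$. The third iterate is therefore the global optimum.

## 5 Worst-case plants

### 5.1 Comparison to gradient and Newton methods

**Theorem 5.** Fix an integer $r\ge0$. For all sufficiently large $n$, there is a family of finite-state input-affine MDPs with $H\equiv1/2$ and a common linear policy class on $\Theta=[-1,1]^n$. Each member has an interior optimal policy in the class, and the following hold.

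(a) Consider any randomized method that makes $K$ queries for $J$ and its partial derivatives up to order $r$. For some member and some answers accurate to $e^{-n/10^4}$, it returns a parameter with $J^\star-J(\theta)\le1/(2n)$ with probability at most $(K+1)e^{-n/8}$.

(b) Trilateration returns such a parameter on every member after $O(n^2\log n)$ evaluations of $J$ and $M$ with entrywise accuracy $n^{-5}$.

*Proof.* The members are indexed by $z\in\{-\frac12,\frac12\}^n$, and $\mathcal A=[-1,1]$. The plant runs in cycles of $n$ rounds, with two steps per round. A counter $X$ is set to 1 at the start of each cycle. A round is *active* if $X>0$ at its start.

An active round begins by drawing an index $i$ uniformly. In both steps, the policy is $\pi_\theta(s)=\theta_i$, the reward is $1-\frac14(a-z_i)^2$, and a random sign with mean $(a-z_i)/2$ is drawn. The product of the two signs is then subtracted from $X$. In an inactive round, the policy is $0$, the reward is $1-a^2/4$, and $X$ stays at zero.

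The state stores the time in the cycle, the counter, the index and the first sign. This MDP is input-affine, with $J^\star=1$, $h=0$ and $\theta^\star=z$.

Put $q=\|\theta-z\|^2/(4n)\le9/16$. An active round loses $2q$ in expectation and decreases $X$ by $q$ in expectation. Let $\tau\in[1,n]$ be the expected number of active rounds, and let $\Psi(q)$ be the expected final counter. Then $\Psi(q)=1-q\tau$, and

$$
J(\theta)=1-\frac1n+\frac{\Psi(q)}n,\qquad M(\theta)=\frac{\tau}{2n^2}I . \tag{15}
$$

(a) The counter is a random walk stopped at zero. It is generated by $n$ independent increments, each equal to $-1$ with probability $(1+q)/2$ and to $+1$ otherwise. A positive final counter requires a nonnegative sum of these increments. By Hoeffding's inequality,

$$
\Psi(q)\le(n+1)e^{-nq^2/2}.
$$

Moreover, $\Psi$ is a nonnegative combination of products of $n$ factors $(1\pm q)/2$. Since $1/(1-q)<3$, the product rule gives $|\Psi^{(j)}(q)|\le(3n)^j\Psi(q)$.

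Call $\theta$ *far* if $q\ge1/64$. All partial derivatives of $q$ with respect to $\theta$ are bounded by one. At a far point, $J$ and its derivatives up to order $r$ therefore differ from those of the constant $1-1/n$ by $O_r(n^{r+1}e^{-n/8192})$. For large $n$, this is below $e^{-n/10^4}$, and every far point has $J^\star-J>1/(2n)$.

Fix $\theta$ and draw $z$ uniformly. Independently for each $i$, we have $|\theta_i-z_i|\ge1/2$ with probability at least $1/2$. If this happens for at least $n/4$ indices, then $\theta$ is far. By Hoeffding's inequality, $\theta$ is far except with probability $e^{-n/8}$.

Answer every far query with the data of the constant $1-1/n$. Fix the random seed of the method, and consider its $K$ queries and its output when all answers are of this kind. These $K+1$ points do not depend on $z$. They are all far except with probability $(K+1)e^{-n/8}$. In that case the actual run coincides with this one and fails. Averaging over the seed and $z$ proves (a).

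(b) Take $\varepsilon=1/(4n)$. The errors in the data contribute at most $(1+2n^2)n^{-5}$ to the left-hand side of (11). This is below $\beta\varepsilon$ for large $n$. By (15), the symmetrized estimates $\hat M_k$ are positive definite and satisfy the required bound with $B=2$. Theorem 3 gives a parameter with loss at most $\varepsilon+n^{-5}\le1/(2n)$. ∎

### 5.2 Sharpness of the bounds

**Theorem 6.** Consider methods that receive the exact values $J(\theta)$ and $M(\theta)$ at chosen points of $\Theta$.

(a) Under the assumptions of Theorem 1, every deterministic method needs at least $\binom n2-1$ evaluations in the worst case to find an optimal parameter.

(b) Let $0<\eta\le1$. There is a family satisfying Assumptions 1 and 2 with this $\eta$ and with $\xi=0$ that has the following property. For any randomized method with $K$ evaluations, there is a member on which it attains $J^\star-J<1/(8(n+1))$ with probability at most $2(K+1)e^{-\eta n/4}$.

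*Proof.* Let $\mathcal A=[0,1]^n$, $\Theta\subseteq\{0,1\}^n$ and $\pi_\theta\equiv\theta$. The plant runs in cycles of $n+1$ steps. In step $i\le n$, it pays 1 and records a bit $x_i$ that equals one with probability $a_i$. We set $H=0$ in these steps. In the last step it pays

$$
1-\tfrac12\|a-\theta^\star\|^2_{\tilde H(x)},\qquad 0\preceq\tilde H(x)\preceq\tfrac2nI .
$$

This MDP is input-affine, with $J^\star=1$ and $h=0$. Under $\pi_\theta$ the record is $x=\theta$, so $M(\theta)=H(\theta)/(n+1)$.

(a) Let $\Theta=\{e_i+e_j:i<j\}$, where $e_i$ are the unit vectors, and let $H=\tilde H$. For $x=e_i+e_j$, define

$$
\|y\|^2_{H(x)}=\frac{(y_i+y_j)^2+3(y_i-y_j)^2}{3n},
$$

and put $H(x)=0$ for all other records.

If $\theta=e_i+e_j\ne\theta^\star$, then coordinates $i,j$ of $\theta-\theta^\star$ are $(1,0)$, $(0,1)$ or $(1,1)$. The numerator equals 4 in all three cases. An evaluation therefore reveals only whether $\theta=\theta^\star$. Fewer than $\binom n2-1$ negative answers leave at least two candidates.

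(b) Let $\Theta=\{0,1\}^n$. Write $\bar x=(2x-\mathbf 1)/\sqrt n$ and $\varrho(x)=\bar x^\top\bar\theta^\star$. Set

$$
H(x)=\frac{I-\bar x\bar x^\top}n,\qquad
\tilde H(x)=\begin{cases}H(x)/(1-\varrho(x)^2),&\varrho(x)^2\le\eta/2,\\ H(x),&\text{otherwise.}\end{cases}
$$

Assumption 2 holds because $1/(1-\eta/2)\le1+\eta$. We also have

$$
\tfrac12\|\theta-\theta^\star\|^2_{H(\theta)}=\frac{1-\varrho(\theta)^2}8 .
$$

Whenever $\varrho(\theta)^2\le\eta/2$, the loss is exactly $1/(8(n+1))$, and the answer does not depend on $\theta^\star$. For fixed $\theta$ and uniform $\theta^\star$, Hoeffding's inequality bounds the probability of the opposite case by $2e^{-\eta n/4}$. Conclude as in Theorem 5(a). ∎

For this information, the leading term $n^2/2$ in Theorem 2 is therefore optimal. A curvature error of order $1/n$ is tolerated, whereas an error much larger than $(\log n)/n$ forces superpolynomially many evaluations. The use of nearly orthogonal vectors in (b) follows Du et al. (2020).

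Condition (5) cannot simply be dropped either, even for methods that observe whole trajectories. Use the recording plant above with $H=0$. Let it pay 1 in the last step if $x=\theta^\star$, and nothing in all other cases. The class contains an optimal policy, which saturates its inputs. Until the first payment, the observations only exclude the records already tried. For uniform $\theta^\star\in\{0,1\}^n$, any method earns a reward within $K$ cycles with probability at most $K2^{-n}$.

## 6 Conclusion and future work

For input-affine plants with quadratic input cost, an affine policy class that contains an unsaturated optimal policy is enough for global learning along a single trajectory. The required data are the rewards and the first-order policy sensitivities. The Gauss-Newton matrix built from these sensitivities can be exponentially more informative than the Hessian it was meant to approximate.

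The guarantees count plant interactions and controller changes. Each update solves a nonconvex problem in $n+1$ variables with $O(n^2\log(nT))$ quadratic constraints, and we do not prove a polynomial running time. The bound for general analytic MPC parameterizations is exponential in the number of tuning parameters.

Open questions are efficient updates on convex parameter sets, the optimal power of $n$ in the regret, and conditions that permit global learning with changing active sets.

## References

- Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Bhandari, J., Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Oper. Res.* 72.
- Brandner, D., Gros, S., Lucia, S. (2025). Computationally efficient Gauss-Newton reinforcement learning for model predictive control. arXiv:2508.02441.
- Du, S., Kakade, S., Wang, R., Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
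- Du, S., Kakade, S., Lee, J., Lovett, S., Mahajan, G., Sun, W., Wang, R. (2021). Bilinear classes: A structural framework for provable generalization in RL. *ICML*.
- Fazel, M., Ge, R., Kakade, S., Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*.
- Furmston, T., Lever, G., Barber, D. (2016). Approximate Newton methods for policy search in Markov decision processes. *JMLR* 17.
- Gros, S., Zanon, M. (2020). Data-driven economic NMPC using reinforcement learning. *IEEE Trans. Autom. Control* 65.
- Han, Y., Razaviyayn, M., Xu, R. (2023). Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators. arXiv:2303.08431.
- He, J., Zhong, H., Yang, Z. (2024). Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. *ICLR*.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
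- Kakade, S., Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- Khachiyan, L. (1996). Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21.
- Kordabad, A. B., Esfahani, H. N., Cai, W., Gros, S. (2022). Quasi-Newton iteration in deterministic policy gradient. arXiv:2203.13854.
- Krishnamurthy, A., Li, G., Sekhari, A. (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
- Liu, C., Yin, M., Wang, Y.-X. (2023). No-regret linear bandits beyond realizability. *UAI*.
- Maillard, O.-A., Nguyen, P., Ortner, R., Ryabko, D. (2013). Optimal regret bounds for selecting the state representation in reinforcement learning. *ICML*.
- Murphy, S. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. B* 65.
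- Safonov, M., Tsao, T.-C. (1997). The unfalsified control concept and learning. *IEEE Trans. Autom. Control* 42.
- Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
- Weisz, G., Amortila, P., Janzer, B., Abbasi-Yadkori, Y., Jiang, N., Szepesvári, C. (2021). On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*.
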